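\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Epos}{\E_{\mathrm{pos}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\XCV}{\mathrm{XCV}}

\title{The minimax rate for estimating generalisation errors under general loss functions in high-dimensional count models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posterior covariance information criterion (PCIC) of Iba and Yano estimates the generalisation error of a posterior under a general loss. It has been applied to count data with a few observations on each of many coordinates. We ask how accurately \emph{any} method can estimate this error when the sample size $n$ is fixed and only the dimension $d$ grows. In the Poisson sequence model, over bounded coordinatewise losses and weakly coupled posteriors, the minimax mean squared error has exact order $d^{-n/(n+1)}$. An explicit criterion attains this rate uniformly over all intensities, whereas PCIC and leave-one-out cross validation can be inconsistent. The exponent cannot be improved even for the error rate in predicting the number of digits of the next count. We also show that consistent estimation is possible for every prior, with no stability assumption.
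\end{abstract}

\section{Introduction}

A fitted Bayesian model is often judged by its expected loss on a new observation. For the logarithmic loss, this generalisation error is estimated by the widely applicable information criterion \cite{Wat}. Iba and Yano \cite{IY} treated general losses by correcting the empirical error with a posterior covariance. The resulting criterion, PCIC, approximates leave-one-out cross validation (LOOCV), and its theory concerns a growing sample size $n$. They also report good performance in a Poisson sequence model with $d=978$ coordinates and at most six training observations, and they leave the theory of that regime open.

This experiment raises a question about the target itself. When $n$ is fixed, deleting an observation is not a small perturbation. The generalisation error involves $n+1$ observations per coordinate, $n$ for fitting and one for testing, while the data contain only $n$. Can many unrelated coordinates make up for the missing observation, whatever the loss? For Bernoulli data they cannot (Subsection \ref{sec:limits}).

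Earlier work relies on the form of the loss. A Bregman loss is affine in the new observation, apart from a term free of the prediction. Hudson's identity \cite{Hud} then gives an unbiased estimate; see Efron \cite{Efr} and Oliveira, Lei and Tibshirani \cite{OLT}. Beyond this class, the closest work we know is by Mukherjee, Brown and Rusmevichientong \cite{MBR}. They treat the check loss of linear shrinkage rules for Gaussian data, with the equivalent of at least eleven replicates, and establish a mean squared error of $o((\log\log d)^{-8})$. Kang, Polyanskiy and Teh \cite{KPT} study empirical Bayes regret for smooth functions of bounded Poisson intensities. Polyanskiy and Wu \cite{PW1} reduce the estimation of a separable functional to a modulus of continuity, which they evaluate up to logarithms for species problems. None of these results gives a minimax rate for general losses.

In this study we answer the question for the Poisson sequence model and every $n\ge1$. First, we construct a criterion with mean squared error $O(d^{-n/(n+1)})$, uniformly over bounded losses and all intensities. It covers product priors and the Gibbs error of the shrinkage prior used in \cite{IY}. Second, we prove a matching lower bound, with no logarithmic gap. Third, we show that intensities bounded by $\Lambda$ allow the rate $1/d$, at the price of an unavoidable factor $e^{4\Lambda(n+1)/n}$. Finally, we show that a polynomial rate is attainable for every procedure, however unstable.

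The exponent has a simple explanation. On the square-root scale, observing a Poisson count at exposure $n$ damps a frequency $\omega$ in the distribution of the intensities by about $e^{-\omega^2/2n}$. The frequency becomes invisible when this factor falls to $d^{-1/2}$. At exposure $n+1$ its amplitude is still $d^{-n/(2n+2)}$. Such a balance is familiar from Gaussian deconvolution \cite{BC}. The work here is to realise it for counts, uniformly from zero to infinite intensity, for losses without smoothness and for coupled coordinates.

Section \ref{sec:method} gives the criterion and the theorems. Section \ref{sec:app} applies them to specific priors and losses, and Section \ref{sec:disc} discusses extensions and limitations. The appendices contain the remaining proofs.

\section{Proposed method}\label{sec:method}

Let $\N=\{0,1,\ldots\}$ and $p(y;\mu)=e^{-\mu}\mu^y/y!$. We observe independent vectors $X_1,\ldots,X_n\in\N^d$ whose coordinates are independent Poisson variables with unknown means $\lambda_1,\ldots,\lambda_d>0$. Put
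\[
S=X_1+\cdots+X_n,\qquad m=n+1,\qquad \rho=m/n .
\]
We write $e_k$ for the $k$-th unit vector, and $\E_j$ for integration over $S_j$ with $\lambda$ and the other counts fixed. Positive constants $c,C$, and the meaning of ``large $d$'', depend only on $n$ and $m$ unless stated otherwise.

\subsection{Predictive evaluation}

An \emph{evaluation array} is a family $h$ of functions $h_j:\N\times\N^d\to[0,1]$, $j=1,\ldots,d$. Its generalisation error is the random variable
\[
\G=\frac1d\sum_{j=1}^d\phi_j,\qquad \phi_j=\sum_{y\in\N}p(y;\lambda_j)\,h_j(y,S).
\]
For a loss $\ell$ with values in $[0,1]$, the Gibbs and plug-in errors of \cite{IY} correspond to
\[
h_j(y,S)=\Epos[\ell(y,\theta_j)\mid S]
\qquad\text{and}\qquad
h_j(y,S)=\ell(y,\Epos[\theta_j\mid S]),
\]
where $\Epos$ is the posterior expectation over the intensity parameter $\theta$. Bounded scoring rules applied to the predictive distribution of each coordinate are also included. The best attainable accuracy is
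\[
R(h,\Lambda)=\inf_{\widehat\G}\ \sup_{\max_j\lambda_j\le\Lambda}\E(\widehat\G-\G)^2,
\qquad 0<\Lambda\le\infty,
\]
where $\widehat\G$ ranges over all functions of the data.

To measure how the coordinates interact, let $D_{jk}(s)$ be the supremum of $|h_j(y,s'+e_k)-h_j(y,s')|$ over all $y$ and all $s'$ that agree with $s$ outside coordinate $j$. Define the \emph{coupling}
\[
\kappa(h)=\sup_\lambda\frac1d\sum_{j}\sum_{k\ne j}n\lambda_k\,\E[D_{jk}(S)^2].
\]
It is zero for product priors. We call a sequence of arrays weakly coupled if $\kappa$ stays bounded as $d$ grows.

Let $S^{j\leftarrow s}$ be $S$ with its $j$-th entry replaced by $s$, and set
\[
f_j(t)=\sum_{y=0}^t\binom ty\Bigl(\frac1m\Bigr)^y\Bigl(\frac nm\Bigr)^{t-y}h_j(y,S^{j\leftarrow t-y})\in[0,1].
\]
Our criterion, \emph{extrapolated cross validation}, is
\[
\XCV_K=\frac1d\sum_{j=1}^d\sum_{t\in\N}T_K(S_j,t)f_j(t).
\]
To define the weights, let $H_k$ be the Hermite polynomials for the weight $e^{-x^2}$, and put
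\[
\psi_s(x)=e^{-x^2/2}\frac{H_{2s}(x)}{H_{2s}(0)},\qquad w_s=4^{-s}\binom{2s}{s}.
\]
For $1\le K<\infty$, let
\begin{equation}\label{eq:T}
T_K(s,t)=\frac{w_t}{\sqrt\pi}\int_{-\infty}^{\infty}
\frac{e^{(\rho-1)x^2/2}}{1+e^{\rho x^2-K}}
\bigl\{\psi_s(\sqrt\rho\,x)-\psi_s(\sqrt K)\bigr\}\psi_t(x)\,dx .
\end{equation}
Let also $T_\infty(s,t)=\binom st\rho^t(1-\rho)^{s-t}$ for $t\le s$, and $T_\infty(s,t)=0$ otherwise.

\begin{remark}[Computation]
The weights depend on neither the loss nor the prior. The posterior given $S^{j\leftarrow s}$ is the observed posterior reweighted by $\theta_j^{\,s-S_j}$.
\end{remark}

\subsection{Extrapolation interpretation}

Let $Y_j$ be a new count in coordinate $j$. Given $S_j+Y_j=t$, it is binomial with parameters $t$ and $1/m$. Therefore
\begin{equation}\label{eq:RB}
\E_j\phi_j=\sum_tp(t;m\lambda_j)f_j(t).
\end{equation}
For a product prior, $f_j(t)$ is the conditional mean of the LOOCV error of $n+1$ counts with total $t$. The weights must thus convert exposure $n$ into exposure $m$. We measure the bias and the size of a matrix $T$ by
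\[
b(T)=\sup_{\mu>0}\sum_t\Bigl|\sum_sp(s;\mu)T(s,t)-p(t;\rho\mu)\Bigr|,
\qquad B_T(s)=1+\sum_t|T(s,t)| .
\]

The matrix $T_\infty$ is binomial thinning with ``probability'' $\rho>1$, a device due to Good and Toulmin \cite{GT}. Direct summation gives
\begin{equation}\label{eq:GT}
b(T_\infty)=0,\qquad B_{T_\infty}(s)=1+(2\rho-1)^s .
\end{equation}
Trading bias against this exponential growth is an established idea in species estimation \cite{OSW}, as are polynomial expansions of Poisson mixtures \cite{CG}. The next lemma gives the optimal trade for all bounded functions and all intensities at once.

\begin{lemma}\label{lem:ext}
For every real $\rho>1$ there is $C$ such that, for all $K\in[1,\infty)$,
\[
b(T_K)\le Ce^{-K/(2\rho)},\qquad \sup_sB_{T_K}(s)\le Ce^{K(1-1/\rho)/2}.
\]
\end{lemma}

Appendix \ref{app:ext} contains the proof. The function $\psi_s$ is large near its turning point $x^2=4s+1$. Subtracting $\psi_s(\sqrt K)$ in \eqref{eq:T} cancels this peak when it meets the cut-off, and so avoids a logarithmic loss.

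\subsection{Theoretical results}

Our main theorem determines the minimax rate. Below, the Jeffreys prior is $\prod_j\theta_j^{-1/2}$; its posterior mean is $(S_j+1/2)/n$.

\begin{theorem}\label{thm:main}
Fix $n\ge1$.
\begin{enumerate}
\item[(a)] For every $d\ge3$, every evaluation array $h$ and every $\lambda\in(0,\infty)^d$,
\[
\E(\XCV_{\log d}-\G)^2\le C\{1+\kappa(h)\}\,d^{-n/(n+1)} .
\]
\item[(b)] For all large $d$, there is a $\{0,1\}$-valued loss whose plug-in error under the Jeffreys prior satisfies
\[
R(h,C\log^2d)\ge c\,d^{-n/(n+1)} .
\]
\end{enumerate}
Consequently, for each fixed $\kappa_0\ge0$,
$\ \sup_{\kappa(h)\le\kappa_0}R(h,\infty)\asymp d^{-n/(n+1)}$.
\end{theorem}

Bounded intensities restore the parametric rate, with a large constant.

\begin{theorem}\label{thm:bounded}
\begin{enumerate}
\item[(a)] For every $h$ and $\lambda$, $\E[\XCV_\infty]=\E[\G]$. If $\max_j\lambda_j\le\Lambda$, then
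\[
\E(\XCV_\infty-\G)^2\le4\{1+\kappa(h)\}e^{4\rho\Lambda}/d .
\]
\item[(b)] There is a $\{0,1\}$-valued loss whose plug-in error under the Jeffreys prior satisfies
$\liminf_{d\to\infty}d\,R(h,\Lambda)\ge10^{-4}e^{4\rho\Lambda}$ for every finite $\Lambda\ge3$.
\end{enumerate}
\end{theorem}

The last theorem places no condition on the coupling.

\begin{theorem}\label{thm:all}
Every evaluation array satisfies $R(h,\infty)\le C\,d^{-n/(4n+4)}$.
\end{theorem}

The lower bounds are proved in Appendix \ref{app:lower}, and Theorem \ref{thm:all} in Appendix \ref{app:all}. We use the Poincar\'e inequality for a Poisson variable $N$ with mean $\mu$ \cite{Kla}:
\begin{equation}\label{eq:poincare}
\Var\,g(N)\le\mu\,\E\{g(N+1)-g(N)\}^2 .
\end{equation}

\begin{proof}[Proof of Theorems \ref{thm:main}(a) and \ref{thm:bounded}(a)]
Let $T=T_K$, $\bar B^2=\max_j\E B_T(S_j)^2$ and $\xi_j=\sum_tT(S_j,t)f_j(t)-\phi_j$. The function $f_j$ does not depend on $S_j$, so \eqref{eq:RB} gives
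\begin{equation}\label{eq:xi}
|\E_j\xi_j|\le b(T),\qquad|\xi_j|\le B_T(S_j).
\end{equation}
Since $\xi_j$ is linear in $h_j$, for $k\ne j$ we also have $|\xi_j(S+e_k)-\xi_j(S)|\le B_T(S_j)D_{jk}(S)$. The two factors on the right are independent.

Put $\zeta_j=(I-\E_j)\xi_j$, so that $\E\zeta_j^2\le\bar B^2$. The operators $I-\E_j$ are commuting orthogonal projections. Hence, for $j\ne k$,
\[
\E[\zeta_j\zeta_k]=\E\bigl[(I-\E_k)\zeta_j\cdot(I-\E_j)\zeta_k\bigr]
\le\tfrac12\E\{(I-\E_k)\xi_j\}^2+\tfrac12\E\{(I-\E_j)\xi_k\}^2 .
\]
By \eqref{eq:poincare}, $\E\{(I-\E_k)\xi_j\}^2\le\bar B^2n\lambda_k\E D_{jk}(S)^2$. Summing gives $\E(\sum_j\zeta_j)^2\le d\bar B^2\{1+\kappa(h)\}$, and thus
\[
\{\E(\XCV_K-\G)^2\}^{1/2}\le b(T)+\bar B\sqrt{\{1+\kappa(h)\}/d}.
\]
For $K=\log d$, Lemma \ref{lem:ext} bounds both $b(T)$ and $\bar B/\sqrt d$ by $Cd^{-1/(2\rho)}$. For $K=\infty$, \eqref{eq:GT} gives $\E\xi_j=0$, and
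$\E B_T(S_j)^2\le4\E(2\rho-1)^{2S_j}=4e^{4\rho\lambda_j}$.
\end{proof}

The treatment of the cross terms is a discrete counterpart of the second-order Stein formula \cite{BZ}.

\section{Applications}\label{sec:app}

We consider three examples:
\begin{itemize}
\item the shrinkage prior from the high-dimensional experiments of \cite{IY};
\item a conjugate model in which PCIC and LOOCV are inconsistent;
\item a fixed, elementary loss for which the exponent $n/(n+1)$ is optimal.
\end{itemize}

\subsection{Application to the Stein-type shrinkage prior}

Let $d\ge3$. Komaki's prior \cite{Kom} is $\prod_j\theta_j^{\beta_j-1}/(\sum_j\theta_j)^\alpha$. We take $\beta_j\ge1$ and $\alpha=\sum_j\beta_j-1$, which includes the choice in \cite{IY}.

\begin{proposition}
Under this prior, the Gibbs error of every $[0,1]$-valued loss has $\kappa(h)\le1$. Hence $\XCV_{\log d}$ has mean squared error at most $Cd^{-n/(n+1)}$ for all $\lambda$.
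\end{proposition}

\begin{proof}
Put $N_j=\sum_{k\ne j}S_k$. Under the posterior, $\sum_k\theta_k$ is gamma distributed, and the proportions $\theta_j/\sum_k\theta_k$ form an independent Dirichlet vector. So $n\theta_j$ has the law of $G_0G_1/(G_1+G_2)$, where the $G_i$ are independent standard gamma variables with shapes
\[
N_j+S_j+1,\qquad S_j+\beta_j,\qquad N_j+\textstyle\sum_{k\ne j}\beta_k .
\]
Increasing $S_k$ by one, for $k\ne j$, increases the first and third shapes by one. If $G$ has shape $a$, the total variation distance between shapes $a$ and $a+1$ is $\frac12\E|G/a-1|\le1/(2\sqrt a)$. Thus $D_{jk}^2\le1/(N_j+1)$. Finally, $\sum_{k\ne j}n\lambda_k=\E N_j$, and $\E[N_j]\,\E[1/(N_j+1)]\le1$ for a Poisson variable.
\end{proof}

\subsection{Comparison with PCIC and LOOCV}

Take independent standard exponential priors, the loss $\ell(y,\theta)=1-p(y;\theta)$, and $\lambda_j=\lambda_0$ for all $j$. The Gibbs criterion of \cite{IY} is then
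\[
\mathrm{PCIC}_{\mathrm G}=\frac1{nd}\sum_{i,j}\Bigl\{\Epos[\ell(X_{ij},\theta_j)]-\mathrm{Cov}_{\mathrm{pos}}[\ell(X_{ij},\theta_j),\log p(X_{ij};\theta_j)]\Bigr\}.
\]
Both $\mathrm{PCIC}_{\mathrm G}-\G$ and $\mathrm{LOOCV}-\G$ are averages of $d$ i.i.d.\ terms of at most polynomial growth in the counts. They converge to their means as $d\to\infty$.

As $\lambda_0\to0$, only coordinates with no counts contribute to these means. There the posterior is exponential with rate $n+1$, and
\[
\Epos[1-e^{-\theta}]=\frac1{n+2},\qquad
\mathrm{Cov}_{\mathrm{pos}}[1-e^{-\theta},-\theta]=-\frac1{(n+2)^2}.
\]
The two means therefore tend to $(n+2)^{-2}$ and $\{(n+1)(n+2)\}^{-1}$. So both criteria are inconsistent at every sufficiently small fixed $\lambda_0$, while $\XCV_\infty$ is unbiased with mean squared error $O(1/d)$. These biases are of order $n^{-2}$, which is compatible with good numerical performance at moderate $n$.

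\subsection{Application to predicting the number of digits}

Let $\ell(y,\theta)=0$ if $y$ and $\theta$ lie in the same interval among $[0,10)$, $[10,100)$, $[100,1000),\ldots$, and let $\ell(y,\theta)=1$ otherwise. Neither this loss nor the coordinate priors below depend on $d$.

\begin{proposition}\label{prop:digits}
Consider either
\begin{enumerate}
\item[(i)] the plug-in error under the Jeffreys prior; or
\item[(ii)] the Gibbs error under the proper product prior with mass proportional to $e^{-\gamma\theta}$ at $\theta=2,20,200,\ldots$, where $n+\gamma=(n\log10)/1.8$.
\end{enumerate}
In both cases, for all large $d$,
\[
c\,d^{-n/(n+1)}(\log d)^{-3}\le R(h,\infty)\le C\,d^{-n/(n+1)} .
\]
\end{proposition}

The upper bound is Theorem \ref{thm:main}(a). The lower bound is proved in Appendix \ref{app:lower}.

\section{Discussions}\label{sec:disc}

\subsection{Extrapolation of the learning curve}

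Lemma \ref{lem:ext} and the proof of Theorem \ref{thm:main}(b) hold for any real $m>n$. Consider the target $d^{-1}\sum_j\sum_tp(t;m\lambda_j)f(t)$, with the estimator $d^{-1}\sum_j\sum_tT_{\log d}(S_j,t)f(t)$. The same proofs show that, in the worst case over $f:\N\to[0,1]$, the minimax mean squared error has exact order $d^{-n/m}$. By \eqref{eq:RB}, the expected generalisation error of a product posterior fitted to $n'\ge n$ observations thus has worst-case rate $d^{-n/(n'+1)}$.

For the number of unseen species, the parametric rate survives until the exposure is doubled \cite{GT,PW1}. For general bounded functionals it is lost as soon as the exposure increases.

The lemma also gives an inequality for Poisson mixtures. Let $P_n$ and $P_n'$ be the laws of a count at exposure $n$ under any two mixing distributions. Then $\|P_m-P_m'\|_1\le2b(T_K)+\sup_sB_{T_K}(s)\|P_n-P_n'\|_1$. Optimising over $K$ gives
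\[
\|P_m-P_m'\|_1\le C\,\|P_n-P_n'\|_1^{\,n/m}.
\]
The mixtures in the proof of Theorem \ref{thm:main}(b) show that this is sharp up to the constant.

\subsection{Limitations}\label{sec:limits}

The sampling model matters. For Bernoulli observations with success probabilities $\lambda_j$, the array $h_j(y,s)=1\{y+s_j\text{ is even}\}$ has $\E\phi_j=\frac12+\frac12(1-2\lambda_j)^{n+1}$. Draw the $\lambda_j$ independently from either of two laws that share their first $n$ moments but not the next. The data have the same distribution in both cases, while $\G$ has different limits. No criterion is then uniformly consistent.

Unbiasedness alone does not give consistency. Take $h_j(y,s)=1\{y=0,\ \sum_ks_k\text{ is even}\}$ and $\lambda_j=\lambda_0$. The $j$-th term of $\XCV_\infty$ is $\frac12\{(2-\rho)^{S_j}+(-1)^{\sum_kS_k}\rho^{S_j}\}$, so $|\XCV_\infty-\G|\to\sinh\lambda_0$. Theorem \ref{thm:all} covers such arrays, but its estimator is not explicit and we do not claim that its exponent is optimal.

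Our error bounds require bounded losses. They apply to the three losses in the count-data experiment of \cite{IY} only after truncation. The unbiasedness of $\XCV_\infty$ needs no truncation, because all the sums involved converge absolutely when $h$ grows at most exponentially. We have not optimised the dependence of the constants on $n$ or studied numerical performance.

\section{Conclusion}

In the Poisson sequence model, the generalisation error for a bounded coordinatewise loss can be estimated from a fixed number of observations per coordinate, under any prior. For weakly coupled posteriors, the missing $(n+1)$-th observation raises the worst-case mean squared error from order $1/d$ to exact order $d^{-n/(n+1)}$. The optimal exponent for strongly coupled posteriors remains open.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma \ref{lem:ext}}\label{app:ext}

\textit{Step 1. Hermite functions.}
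We use the following classical facts \cite{Sze}. The $\psi_s$ form an orthogonal basis of the even functions in $L^2(\mathbb R)$, with $\|\psi_s\|_2^2=\sqrt\pi/w_s$ and $w_s\asymp(s+1)^{-1/2}$. With $a_s=4s+1$ and $(\cdot)_r$ the rising factorial,
\begin{equation}\label{eq:hermite}
-\psi_s''+x^2\psi_s=a_s\psi_s,\qquad
\psi_s(x)=e^{-x^2/2}\sum_{r=0}^s\binom sr\frac{(-x^2)^r}{(1/2)_r}.
\end{equation}
Since $\sum_sp(s;\mu)\binom sr=\mu^r/r!$ and $4^rr!(1/2)_r=(2r)!$, we obtain
\begin{equation}\label{eq:cos}
\sum_sp(s;\mu)\psi_s(x)=e^{-x^2/2}\cos(2\sqrt\mu\,x),
\end{equation}
both pointwise and in $L^2$.

We also need the bounds
\begin{equation}\label{eq:energy}
\psi_s'(x)^2\le a_s,\qquad|a_s-x^2|\,\psi_s(x)^2\le a_s\qquad(x\in\mathbb R).
\end{equation}
The function $J=\psi_s'^2+(a_s-x^2)\psi_s^2$ has derivative $-2x\psi_s^2$. It therefore decreases from $a_s$ to $0$ on $[0,\infty)$, which proves \eqref{eq:energy} for $x^2\le a_s$. For $x>\sqrt{a_s}$, the function $\psi_s^2$ is convex by \eqref{eq:hermite} and tends to zero, so $\psi_s\psi_s'\le0$. Hence $(\psi_s'^2)'=2(x^2-a_s)\psi_s\psi_s'\le0$, which gives the first bound. The second follows from the first and $J\ge0$.

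\medskip
\textit{Step 2. A bound on sums of coefficients.}
For even $u\in L^2$, write $u=\sum_tc_t(u)\psi_t$, so that $c_t(u)=w_t\pi^{-1/2}\int u\psi_t$. Put $\|u\|_*=\sum_t|c_t(u)|$. Let
\[
z=z(x)=\rho x^2-K,\qquad Q_\gamma(x)=\frac{e^{\gamma z}}{1+e^z}\quad(0<\gamma<1).
\]
Note that
\begin{equation}\label{eq:z}
\rho x^2\le K(1+|z|),\qquad\sqrt K\,\bigl|\sqrt\rho\,|x|-\sqrt K\bigr|\le|z| .
\end{equation}

\begin{lemma}\label{lem:coef}
Let $A\ge0$ and $W=\sqrt{K(A+K)}$. Suppose that an even $C^2$ function $g$ satisfies
\[
|g|\le1+|z|,\qquad|g'|\le\sqrt{A+K},\qquad|g''+Ag|\le W(1+|z|)^2 .
\]
Then $\|Q_\gamma g\|_*\le C$, where $C$ depends only on $\rho$ and $\gamma$.
\end{lemma}

\begin{proof}
Write $Q=Q_\gamma$ and $u=Qg$. The first two derivatives of $Q$ with respect to $z$ are at most $Q$ in absolute value. By \eqref{eq:z}, its derivatives in $x$ satisfy $|Q'|\le C\sqrt K(1+|z|)Q$ and $|Q''|\le CK(1+|z|)Q$. As $K\le W$, the function
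\[
v=-u''+(x^2-A)u=-Q(g''+Ag)-2Q'g'-Q''g+x^2Qg
\]
obeys $|v|\le CW(1+|z|)^2Q$. Moreover $(1+|z|)^4Q^2\le Ce^{-c|z|}$, and $\int e^{-c|z|}dx\le C/\sqrt K$ by \eqref{eq:z}. Integration by parts gives $c_t(v)=(a_t-A)c_t(u)$. With $\Omega_t=1+(a_t-A)^2/W^2$, Parseval's identity yields
\[
\sum_t\frac{\Omega_t}{w_t}c_t(u)^2=\frac{\|u\|_2^2+W^{-2}\|v\|_2^2}{\sqrt\pi}\le\frac C{\sqrt K}.
\]
By the Cauchy--Schwarz inequality, it remains to show that $\sum_tw_t/\Omega_t\le C\sqrt K$.

The indices with $a_t\ge(A+K)/4$ contribute at most $CW/\sqrt{A+K}=C\sqrt K$, because $\sum_t\Omega_t^{-1}\le CW$. Over the other indices, $\sum w_t\le C\sqrt{A+K}$, which suffices when $A\le K$. When $A>K$, those indices have $a_t<A/2$ and $\Omega_t^{-1}\le8K/A$. They then contribute at most $CK/\sqrt A\le C\sqrt K$.
\end{proof}

In particular, $\|Q_\gamma\cos(\sqrt A\,x)\|_*\le C$ for all $A\ge0$, including $A=0$.

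\medskip
\textit{Step 3. The bias.}
Put $\gamma_0=1-1/(2\rho)$ and $\gamma_1=(1-1/\rho)/2$. Definition \eqref{eq:T} says that $T_K(s,t)=c_t(v_s)$, where
\[
v_s(x)=e^{\gamma_1K}Q_{\gamma_1}(x)\{\psi_s(\sqrt\rho\,x)-\psi_s(\sqrt K)\}.
\]
Applying \eqref{eq:cos} to each series gives the $L^2$ identity
\[
\sum_sp(s;\mu)v_s-\sum_tp(t;\rho\mu)\psi_t
=-e^{-K/(2\rho)}\bigl\{Q_{\gamma_0}\cos(2\sqrt{\rho\mu}\,x)+Q_{\gamma_1}\cos(2\sqrt{\mu K})\bigr\}.
\]
The norm $\|\cdot\|_*$ of the left side is the sum in the definition of $b(T_K)$. By Step 2, it is at most $Ce^{-K/(2\rho)}$.

\medskip
\textit{Step 4. The size.}
We show that $\|v_s\|_*\le Ce^{\gamma_1K}$. Write $y=\sqrt\rho\,x$.

Suppose first that $a_s\ge4K$. Take $g(x)=\psi_s(y)$ and $A=\rho a_s$. By \eqref{eq:energy}, $|g'|\le\sqrt A$, and $|g|\le\sqrt2$ where $y^2\le a_s/2$. Elsewhere $z\ge y^2/2$, so $|g|\le1+\sqrt{a_s}|y|\le1+3z$. Also $|g''+Ag|=\rho^2x^2|g|\le CK(1+|z|)^2$. Lemma \ref{lem:coef}, applied to $g/C$, bounds $\|Q_{\gamma_1}g\|_*$. The subtracted term is bounded as well, since $|\psi_s(\sqrt K)|\le\sqrt2$ and $\|Q_{\gamma_1}\|_*\le C$.

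Suppose now that $a_s<4K$. Take $g(x)=\psi_s(y)-\psi_s(\sqrt K)$ and $A=0$. By \eqref{eq:hermite}, \eqref{eq:energy} and \eqref{eq:z},
\[
|g|\le2|z|,\qquad|g'|\le2\sqrt{\rho K},\qquad
|g''|\le\rho\sqrt{a_s|y^2-a_s|}\le CK(1+|z|).
\]
Lemma \ref{lem:coef} applies again to $g/C$. \qed

\section{Proofs of the lower bounds}\label{app:lower}

We use the following form of Le Cam's method. In this appendix, $\lambda$ and $S$ without subscripts refer to a single coordinate, with $\lambda$ drawn from a law $\pi_0$.

\begin{lemma}\label{lem:lecam}
Let $\G=d^{-1}\sum_j\phi(\lambda_j,S_j)$ with $0\le\phi\le1$. Let $u=u(\lambda)$ satisfy $|u|\le1$ and $\E u=0$. Suppose that
\[
\chi^2:=\E(\E[u\mid S])^2\le\frac1{16d},\qquad
\Delta:=\E[u\,\phi(\lambda,S)]\ge\frac4{\sqrt d},\qquad
\pi_0(\lambda>\Lambda)\le\frac1{40d}.
\]
Then every estimator of $\G$ has mean squared error at least $\Delta^2/16$ at some intensity vector with $\max_j\lambda_j\le\Lambda$.
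\end{lemma}

\begin{proof}
Draw the $\lambda_j$ independently from $(1\pm u)\pi_0$. The likelihood ratio of the data, relative to drawing from $\pi_0$, is $\prod_j(1\pm\E[u\mid S_j])$. Its variance is at most $e^{1/16}-1$. So the two laws of the data are within total variation distance $\sqrt{e^{1/16}-1}<0.26$.

Under these laws, $\G$ has mean $\E\phi\pm\Delta$ and variance at most $1/(4d)$. It deviates from its mean by $\Delta/2$ or more with probability at most $1/16$. Also $\max_j\lambda_j>\Lambda$ has probability at most $1/20$. Consider the event that $|\widehat\G-\G|\ge\Delta/2$ and $\max_j\lambda_j\le\Lambda$. Using the test $\widehat\G>\E\phi$, we see that its two probabilities sum to at least $1-0.26-1/8-1/10>1/2$. One of them exceeds $1/4$.
\end{proof}

For $f:\N\to\{0,1\}$, the loss $\ell(y,\theta)=f(y+\lfloor n\theta\rfloor)$ has plug-in array $h_j(y,s)=f(y+s_j)$ under the Jeffreys prior. For this loss $\Delta=\E[u f(N)]$, where $N$ is Poisson with mean $m\lambda$.

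\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We perturb a gamma prior, as is done for empirical Bayes regret in \cite{PW2}. Let $\omega^2=n\log(16d)$ and $\tau=10^{-3}/\omega^2$. Let $\pi_0$ be the gamma law with shape $1/2$ and rate $\tau$, that is, the law of $Z^2/(2\tau)$ for standard normal $Z$. Then $\pi_0(\lambda>\Lambda)\le2e^{-\tau\Lambda}\le1/(40d)$ for $\Lambda=C\log^2d$. The function
\[
u(\lambda)=\tfrac12\{\cos(2\omega\sqrt\lambda)-e^{-\omega^2/\tau}\}
\]
is centred and bounded by one.

For $k\in\{n,m\}$, put $x_k=\omega/\sqrt{k+\tau}$ and $r_k=k/(k+\tau)$. A count at exposure $k$ equals $s$ with probability $\sqrt{1-r_k}\,w_sr_k^s$. Given this value, $\lambda$ is gamma with shape $s+1/2$ and rate $k+\tau$. Expanding the cosine and using Kummer's transformation ${}_1F_1(\alpha;\beta;-v)=e^{-v}{}_1F_1(\beta-\alpha;\beta;v)$, we get
\begin{equation}\label{eq:post}
\E[\cos(2\omega\sqrt\lambda)\mid s]={}_1F_1(s+\tfrac12;\tfrac12;-x_k^2)=e^{-x_k^2/2}\psi_s(x_k).
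\end{equation}
For $0<r<1$ and $\vartheta=(1-\sqrt r)/(1+\sqrt r)\le1-r$, the even part of Mehler's formula \cite{Sze} reads
\begin{equation}\label{eq:mehler}
\sqrt{1-r}\sum_sw_sr^s\psi_s(x)^2=\tfrac12\bigl(e^{-\vartheta x^2}+e^{-x^2/\vartheta}\bigr)
\in\bigl[\tfrac12e^{-(1-r)x^2},\,1\bigr].
\end{equation}
With $k=n$, these identities give $\chi^2\le\frac14e^{-x_n^2}\le e^{-\omega^2/n}=1/(16d)$.

Now let $x=x_m$, which is at least one for large $d$. Since $(1-r_m)x^2\le\tau\omega^2=10^{-3}$, \eqref{eq:mehler} gives $\E\psi_N(x)^2\ge0.49$. Apply \eqref{eq:mehler} also with $r=1-1/(2x^2)$, for which $r^t\ge1/2$ when $t\le x^2$. This gives $\sum_{t\le x^2}w_t\psi_t(x)^2\le2\sqrt2\,x$, and so
\[
\E[\psi_N(x)^2;\,N\le x^2]\le2\sqrt2\,x\sqrt{1-r_m}\le0.09 .
\]
On $\{N>x^2\}$, \eqref{eq:energy} gives $\psi_N(x)^2\le4/3$. Hence $\E|\psi_N(x)|\ge0.4\sqrt{3/4}>1/3$.

Choose $f(t)=1\{\psi_t(x)>0\}$. By \eqref{eq:post}, for large $d$,
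\[
\Delta=\tfrac12\E[u\{2f(N)-1\}]
\ge\tfrac14\bigl\{e^{-x^2/2}\E|\psi_N(x)|-e^{-\omega^2/\tau}\bigr\}\ge c\,d^{-n/(2m)} .
\]
This exceeds $4/\sqrt d$ for large $d$, and Lemma \ref{lem:lecam} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}(b)]
Let $f$ be the indicator of the even integers. Let $\pi_0$ be the equal mixture of the point mass at $\Lambda$ and the uniform law on $(0,\Lambda)$. Put $g(s)=\sum_tT_\infty(s,t)f(t)=\frac12+\frac12(1-2\rho)^s$. By \eqref{eq:GT}, $\Delta=\E[\E[u\mid S]\,g(S)]$. The point mass alone gives
\[
V:=\Var\,g(S)\ge(e^{4\rho\Lambda}-1)/8>1024 .
\]

The functions $\E[u\mid S]$, with $u$ bounded and centred, are dense among centred square-integrable functions of $S$. Indeed, if a centred $g_0$ is orthogonal to them all, then $\sum_sg_0(s)(n\lambda)^s/s!=0$ for almost every $\lambda\in(0,\Lambda)$, so $g_0=0$.

Choose a bounded centred $u$ for which $\E[u\mid S]$ has correlation at least $1/2$ with $g(S)$. Rescale it so that $\chi^2=1/(16d)$. Then $|u|\le1$ once $d$ is large in terms of $n$ and $\Lambda$, and $\Delta\ge\sqrt V/(8\sqrt d)\ge4/\sqrt d$. Lemma \ref{lem:lecam} gives $d\,R(h,\Lambda)\ge V/1024\ge10^{-4}e^{4\rho\Lambda}$.
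\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:digits}]
Let $\omega^2=n\log(16d)$ and $\mu\sim\mathcal N(0,\omega^2)$. Put $\lambda=L\exp(\mu/\sqrt L)$ with $L=10^i$, and $u=\frac12(\cos\omega\mu-e^{-\omega^4/2})$. Fix $d$ and let $i\to\infty$.

Given $\mu$, the variables $(S/n-L)/\sqrt L$ and $(Y-L)/\sqrt L$, where $Y$ is a new count, converge to independent $U\sim\mathcal N(\mu,1/n)$ and $V\sim\mathcal N(\mu,1)$. In case (ii), the posterior log odds of $2\cdot10^k$ against $2\cdot10^{k-1}$ are $(S-n10^k)\log10$. The posterior therefore concentrates on $2L$ if $U>0$ and on $L/5$ if $U<0$. So in both cases $\Delta\to\E[u\,1\{UV<0\}]$.

Also $\chi^2\to\E(\E[u\mid U])^2$. To see this, spread the standardised $S$ uniformly over its lattice cell. Its density $g_0$ and its $u$-weighted density $g_1$ converge in $L^1$, by the local limit theorem and Scheff\'e's lemma. We have $\chi^2=\int g_1^2/g_0$, and the integrand is Lipschitz in $(g_0,g_1)$ on the cone $|g_1|\le g_0$.

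Given $U$, the variable $\mu$ is normal with variance $1/(n+\omega^{-2})$. The limit of $\chi^2$ is thus at most $\frac14e^{1-\omega^2/n}<1/(16d)$.

The variable $(nU+V)/m\sim\mathcal N(\mu,1/m)$ is independent of $U-V$ given $\mu$. When it equals $t$, the event $UV<0$ has probability
\[
F(t)=\Phi(-\sqrt{nm}\,|t|)+\Phi(-\sqrt{m/n}\,|t|),
\]
where $\Phi$ is the standard normal distribution function. The Fourier transform of $\Phi(-\alpha|t|)$ at $\eta>0$ is $(2\alpha/\eta)\int_0^\infty\sin(\eta t)\Phi'(\alpha t)\,dt$. This is positive because $\Phi'$ decreases on $(0,\infty)$, and it is asymptotic to $2\alpha\Phi'(0)/\eta^2$. Hence $\widehat F(\eta)\ge c/(1+\eta^2)$, and
\[
\E[\cos(\omega\mu)1\{UV<0\}]
=\frac1{2\pi}\int\widehat F(\eta)\,e^{-\eta^2/(2m)}e^{-\omega^2(\eta-\omega)^2/2}\,d\eta
\ge c\,\omega^{-3}e^{-\omega^2/(2m)} .
\]
The last step keeps only $\omega-1/\omega\le\eta\le\omega$. For large $d$ and then large $i$, Lemma \ref{lem:lecam} applies with $\Lambda=\infty$ and $\Delta\ge c\,d^{-n/(2m)}(\log d)^{-3/2}$.
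\end{proof}

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

\textit{Step 1. Reduction to a posterior variance.}
The estimators $\N^d\to[0,1]$ form a convex set that is compact under pointwise convergence. For a finitely supported prior $\Pi$ on $(0,\infty)^d$, the Bayes risk is continuous and convex in the estimator, and affine in $\Pi$. Under these conditions Fan's minimax theorem \cite{Fan} allows the infimum and the supremum to be exchanged. Thus
\[
R(h,\infty)\le\sup_\Pi\E\,\Var(\G\mid S).
\]
Fix $\Pi$, and let expectations include $\lambda\sim\Pi$. Let $q_k(y\mid s)=\E[p(y;\lambda_k)\mid S=s]$, and write $q_k(s)$ for this predictive distribution.

\medskip
\textit{Step 2. Bayes predictions are stable on average.}
We claim that, for every $k$,
\begin{equation}\label{eq:stable}
\sum_{j=1}^d\E\bigl[n\lambda_j\,\KL\{q_k(S+e_j)\,\|\,q_k(S)\}\bigr]\le C\sqrt d .
\end{equation}
This plays the role of the pinning lemma \cite{Mon}, but requires no extra observations.

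Let $F(s)=\KL\{p(\cdot\,;\lambda_k)\,\|\,q_k(s)\}$. This depends on $\lambda$, and is bounded because $\Pi$ has finite support. Put $Z_j=\{(S_j-n\lambda_j)^2-S_j\}/(n\lambda_j)$. Given $\lambda$, the $Z_j$ are independent with mean $0$ and variance $2$. Shifting the Poisson sums gives
\[
\E[F(S)Z_j]=\E\bigl[n\lambda_j\{F(S+2e_j)-2F(S+e_j)+F(S)\}\bigr].
\]
The posterior given $s$, reweighted by $\lambda_j$, is the posterior given $s+e_j$. Hence, for $i=0$ and $i=2$,
\[
\E\bigl[\lambda_j\{F(S+ie_j)-F(S+e_j)\}\bigr]
=\E\bigl[\lambda_j\,\KL\{q_k(S+e_j)\,\|\,q_k(S+ie_j)\}\bigr]\ge0 .
\]
So the left side of \eqref{eq:stable} is at most $\E[F(S)\sum_jZ_j]\le\{2d\,\E F(S)^2\}^{1/2}$.

It remains to bound $\E F(S)^2$. Let $\hat\lambda=(S_k+1)/n$ and $M=p(Y_k;\hat\lambda)/q_k(Y_k\mid S)$, so that $\E M=1$. Since $\KL\{p(\cdot\,;\lambda_k)\,\|\,p(\cdot\,;\hat\lambda)\}\le(\hat\lambda-\lambda_k)^2/\hat\lambda$,
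\[
0\le F(S)\le(\hat\lambda-\lambda_k)^2/\hat\lambda+\E[\log_+M\mid\lambda,S].
\]
The last term has second moment at most one, because $(\log_+M)^2\le M$. Given $\lambda$, the first term has second moment $n^{-2}\E[(N+1-\mu)^4/(N+1)^2]$, where $N$ is Poisson with mean $\mu=n\lambda_k$. For $\mu\le1$ this is at most $\E(N+1)^2\le5$. For $\mu>1$, use $(N+1)^{-2}\le2/\{(N+1)(N+2)\}$ and shift the sum by two. The result is at most $2\mu^{-2}\E(N-1-\mu)^4\le C$. This proves \eqref{eq:stable}.

\medskip
\textit{Step 3. Resampling one coordinate.}
Let $S'$ be $S$ with coordinate $j$ resampled given $\lambda$. For probability vectors, $\|q-q'\|_1^2\le4\|\sqrt q-\sqrt{q'}\|_2^2\le4\KL(q\|q')$. Applying \eqref{eq:poincare} to each $\sqrt{q_k(y\mid\cdot)}$ gives
\begin{align*}
\E\|q_k(S)-\E_jq_k(S)\|_1^2
&\le4\,\E\bigl\|\sqrt{q_k(S)}-\sqrt{q_k(S')}\bigr\|_2^2\\
&\le8\,\E\bigl[n\lambda_j\KL\{q_k(S+e_j)\,\|\,q_k(S)\}\bigr].
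\end{align*}
Call the left side $\varepsilon_{jk}^2$. By \eqref{eq:stable} and Jensen's inequality, $d^{-1}\sum_j\varepsilon_{jk}\le Cd^{-1/4}$.

\medskip
\textit{Step 4. Posterior covariances.}
We have $\E\,\Var(\G\mid S)=d^{-2}\sum_{j,k}I_{jk}$, where
\[
I_{jk}=\E\,\mathrm{Cov}(\phi_j,\phi_k\mid S)
=\sum_y\E\bigl[\phi_j\,h_k(y,S)\{p(y;\lambda_k)-q_k(y\mid S)\}\bigr].
\]
For each $y$, let $\xi^y$ be the variable $\xi_j$ of \eqref{eq:xi}, formed from the $[0,1]$-valued function $(y',s)\mapsto h_j(y',s)h_k(y,s)$. Then $\xi^y+\phi_jh_k(y,S)$ is a bounded function of $S$ alone. It is therefore orthogonal to $p(y;\lambda_k)-q_k(y\mid S)$. Consequently,
\begin{align*}
I_{jk}&=\sum_y\E\bigl[\xi^y\{q_k(y\mid S)-p(y;\lambda_k)\}\bigr]\\
&=\sum_y\E\bigl[(\E_j\xi^y)\{\E_jq_k(y\mid S)-p(y;\lambda_k)\}\bigr]
+\sum_y\E\bigl[\xi^y\{q_k(y\mid S)-\E_jq_k(y\mid S)\}\bigr]\\
&\le2b(T_K)+\varepsilon_{jk}\sup_sB_{T_K}(s).
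\end{align*}
For $d\ge8$, take $K=\frac12\log d$ and average over $j$ and $k$. Lemma \ref{lem:ext} and Step 3 give $\E\,\Var(\G\mid S)\le Cd^{-1/(4\rho)}$, uniformly in $\Pi$. Smaller $d$ are covered by enlarging $C$. \qed

\end{document}
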